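\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\zero}{\mathbf 0}
\newcommand{\calo}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\wt}{\widetilde}
\newcommand{\Rae}{R_{\rm ae}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}

\journal{-}

\begin{document}

\begin{frontmatter}

\title{The homogeneous Rayleigh quotient breaks the zigzag of steepest descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a strictly convex quadratic, the gradient method ends in a slow two-cycle when its stepsize is the inverse standard or harmonic Rayleigh quotient of the current gradient.
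We show that the homogeneous Rayleigh quotient, although it always lies between these two, behaves very differently.
For almost every starting point, the method converges superlinearly if the Hessian has two distinct eigenvalues, and its stepsizes approach no cycle of any length if there are more.
The stepsize sequence has positive entropy unless the convergence is R-superlinear.
The convergence factor stays below the Kantorovich bound by a margin that does not depend on the starting point, and it is arbitrarily small for two sufficiently narrow eigenvalue clusters.
\end{abstract}

\begin{highlights}
\item The gradient method with the homogeneous stepsize is analyzed without delay.
\item For two eigenvalues, their chordal distance determines an exact superlinear rate.
\item For three or more eigenvalues, the stepsizes almost never converge to a cycle.
\item Outside a null set, the worst-case rate is strictly better than for steepest descent.
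\end{highlights}

\begin{keyword}
Homogeneous Rayleigh quotient \sep steepest descent \sep zigzagging \sep superlinear convergence \sep entropy \sep Kantorovich bound
\MSC 65K05 \sep 65F10 \sep 90C20 \sep 37B40
\end{keyword}

\end{frontmatter}

\section{Introduction} \label{sec:intro}
Let $A$ be symmetric positive definite (SPD) of order $n$, with $m \ge 2$ distinct eigenvalues $\lambda_1 < \cdots < \lambda_m$ and condition number $\kappa = \lambda_m/\lambda_1$.
We minimize $f(\bx) = \frac12 \, \bx^T\!A\bx - \bb^T\bx$ by a gradient method $\bx_{k+1} = \bx_k - \beta_k \, \bg_k$, where $\bg_k = \nabla f(\bx_k)$, so that
\begin{equation} \label{grad}
\bg_{k+1} = (I-\beta_k A) \, \bg_k.
\end{equation}
Two classical stepsizes come from the standard and the harmonic Rayleigh quotient,
\[
\theta(\bu) = \frac{\bu^T\!A\bu}{\bu^T\bu}, \qquad \wt\theta(\bu) = \frac{\bu^T\!A^2\bu}{\bu^T\!A\bu}.
\]
The choice $\beta_k = \theta(\bg_k)^{-1}$ gives steepest descent (SD), and $\beta_k = \wt\theta(\bg_k)^{-1}$ gives the minimal gradient method (MG).
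Akaike \cite{Aka59} proved that SD zigzags: asymptotically, the gradients alternate between two directions and the stepsizes between two values.
The same holds for MG, and for Rayleigh quotients weighted by a fixed positive function of $A$ \cite{PWZ06,HDLZ22}.

We measure the speed of a method by its convergence factor and by the worst case of this factor outside a Lebesgue null set,
\[
R(\bg_0) = \limsup_{k\to\infty} \|\bg_k\|^{1/k}, \qquad \Rae = \operatorname*{ess\,sup}_{\bg_0 \in \R^n} \, R(\bg_0).
\]
The optimal constant stepsize and the Kantorovich bound are
\[
\beta_* = \frac{2}{\lambda_1+\lambda_m}, \qquad \rho = \frac{\kappa-1}{\kappa+1}.
\]
Both SD and MG have $\Rae = \rho$ for every $A$.
Indeed, in the norm that the method minimizes, the one-step reduction factor is nondecreasing along the iteration and has maximum $\rho$ \cite[Sec.~2.4]{PWZ06}; by continuity, it is arbitrarily close to $\rho$ on open sets.
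The geometric mean of the two stepsizes does no better: Dai and Yang \cite{DY06} show that it converges to $\beta_*$, so that again $\Rae = \rho$.

Ferrandi and Hochstenbach \cite{FH22} have introduced a third quotient.
Their \emph{homogeneous Rayleigh quotient} $\alpha = \alpha(\bu)$ minimizes $\|A\bu-\alpha\,\bu\| \, / \sqrt{1+\alpha^2}$.
For SPD $A$ it is the positive solution to
\begin{equation} \label{homo}
\alpha - \alpha^{-1} = \wt\theta - \theta^{-1},
\end{equation}
and it satisfies $\theta \le \alpha \le \wt\theta$ \cite[Props.~1 and 3]{FH22}.
They use it with a delay, $\beta_k = \alpha(\bg_{k-1})^{-1}$, in the manner of Barzilai and Borwein \cite{BB88}.
This delayed stepsize was first obtained from total least squares by Li, Zhang, and Xia \cite{LX21,LZX22}.

In this paper we ask for the counterpart of Akaike's theorem: \emph{what is the asymptotic behavior of the gradient method with}
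\begin{equation} \label{hsd}
\beta_k = \alpha(\bg_k)^{-1} \, ?
\end{equation}
We call this method \emph{homogeneous steepest descent} (HSD).
It has no memory, costs one matrix-vector product per step, and decreases $f$, because $0 < \beta_k \le \theta(\bg_k)^{-1}$.
Applying it to $\zeta f$, with $0 < \zeta < \infty$, gives a family of methods with limits SD and MG.
One would therefore expect a zigzag.
It turns out that this expectation is wrong for every $\zeta$.

Known ways to avoid the zigzag include delaying the stepsize \cite{BB88}, alternating between SD and MG \cite{DY03}, and relaxing the step \cite{RS02}.
The first two are superlinearly convergent in dimension two.
Chaotic behavior of relaxed and delayed methods has been reported in \cite[Remark~3]{PWZ06} and \cite{DA12}; beyond dimension two, the evidence given there is numerical.
We are not aware of an earlier analysis of \eqref{hsd}.

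Our results are organized as follows.
In Section~\ref{sec:hsd}, we show that an HSD step expands volume in logarithmic coordinates, whereas SD and MG steps preserve it locally.
We also solve the case $m=2$: almost always,
\[
\|\bg_k\| = (1-\chi^2)^{k^2/4+\calo(k)},
\]
where $\chi$ is the chordal distance between the two eigenvalues.
Section~\ref{sec:vol} contains the main estimate, which says that few starting points produce stepsizes close to any prescribed sequence.
In Section~\ref{sec:entropy}, we deduce that, for almost every $\bg_0$, the entropy of the stepsize sequence is at least a constant times $R(\bg_0)^2$, and that for $m \ge 3$ the stepsizes converge to no cycle.
In Section~\ref{sec:rate}, we prove that
\[
\Rae < \rho \quad \text{for every } A,
\]
and that $\Rae = \calo(\delta^c)$, with $c>0$, when the spectrum consists of two clusters of width $\delta$.
Section~\ref{sec:con} summarizes the results and states what remains open.

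The closest work in technique is Gu's analysis of cyclic steepest descent \cite{Gu26}.
It already combines a Jacobian in logarithmic coordinates, one inverse branch per spectral gap, an estimate for near cancellations, and the Borel--Cantelli lemma; we use all four ingredients.
In \cite{Gu26} the Jacobian is a constant that exceeds the number of branches, which forces superlinear convergence.
Here it can be arbitrarily close to one, and most of our work goes into removing the effect of the number of branches.
That volume growth forces entropy is a classical principle in smooth dynamics; see, e.g., Yomdin \cite{Yom87}.

\section{A homogeneous steepest descent method} \label{sec:hsd}
The stepsizes and gradient norms depend on $\bg_0$ only through the norms of its projections onto the $m$ eigenspaces.
Under the map that takes $\bg_0$ to these norms, preimages of null sets are null.
We may therefore assume that $n=m$ and $A = \text{diag}(\lambda_1,\dots,\lambda_m)$.

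For $\bu \ne \zero$ we write
\[
\beta(\bu) = \alpha(\bu)^{-1}, \qquad \Phi(\bu) = (I-\beta(\bu) A)\,\bu, \qquad q(\bu) = \|\Phi(\bu)\| \, / \, \|\bu\|.
\]
We set $\Phi(\zero) = \zero$ and $q_k = q(\bg_k)$.
By \eqref{homo}, $\beta(\bu)$ is the only positive solution to the nonlinear Galerkin condition of \cite{FH22},
\begin{equation} \label{gal}
F(\beta,\bu) := \bu^T (I-\beta A)(A+\beta I)\,\bu = \sum_i \, (1-\beta\lambda_i)(\lambda_i+\beta)\,u_i^2 = 0.
\end{equation}
The function $\beta$ is smooth and invariant under scaling of $\bu$.
Hence $\Phi$ has a bounded derivative away from the origin and is globally Lipschitz.

For an index set $S$, we call the numbers $\lambda_i^{-1}$, $i \in S$, the \emph{nodes} of $S$, and the open intervals between consecutive nodes its \emph{gaps}.
If $\bu$ has support $S$, then $\beta(\bu)$ lies between the extreme nodes of $S$, since $\theta \le \alpha \le \wt\theta$.
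In particular, $|1-\beta(\bu)\lambda_i| \le \kappa$ for all $i$, and $\Phi$ maps eigenvectors to zero.
On the set of vectors with support exactly $S$, we define the \emph{logarithmic volume} $d\mu_S = \prod_{i\in S} du_i/|u_i|$.

\subsection{Key properties of the iteration}
The analysis rests on a quantity that involves all three Rayleigh quotients:
\[
J(\bu) = \frac{\wt\theta+\theta^{-1}}{\alpha+\alpha^{-1}}.
\]
Like $\beta$, it is smooth, invariant under scaling of $\bu$, and bounded.

\begin{proposition} \label{prop:key}
For $\bu \ne \zero$ and $\beta = \beta(\bu)$, we have the following.
\begin{itemize}
\item[(i)] $\det \Phi'(\bu) = -J(\bu) \, \det(I-\beta A)$.
\item[(ii)] $\log J(\bu) \ge 2\,q(\bu)^2 / (\lambda_m+\beta)^2$. In particular, $J \ge 1$.
\item[(iii)] If $\Gamma$ is a gap of $S$, then every Borel function $\varphi \ge 0$ satisfies
\[
\int_{\beta(\bu) \in \Gamma} J(\bu)\,\varphi(\Phi(\bu)) \, d\mu_S(\bu) \le \int \varphi \, d\mu_S.
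\]
\item[(iv)] If $\bg_{k+1} \ne \zero$, then $q_{k+1} \ge q_k/\kappa$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{homo}, $\partial F/\partial\beta = -(\alpha+\beta)\,\bu^T\!A\bu$ at the solution of \eqref{gal}.
Implicit differentiation gives
\[
\Phi'(\bu) = I-\beta A - A\bu\,(\nabla\beta)^T
= \Big( I - \frac{2\,A\bu\,\bu^T(A+\beta I)}{(\alpha+\beta)\ \bu^T\!A\bu} \Big)\,(I-\beta A).
\]
The first factor has determinant $1 - 2\,(\wt\theta+\beta)/(\alpha+\beta)$, which equals $-J$ by \eqref{homo}. This is (i).

Expanding the squares, and using \eqref{homo} in the second line, we find
\begin{align*}
\|(A+\beta I)\,\bu\|^2 + \|\Phi(\bu)\|^2 &= (1+\beta^2)\,(\wt\theta+\theta^{-1})\ \bu^T\!A\bu, \\
\|(A+\beta I)\,\bu\|^2 - \|\Phi(\bu)\|^2 &= (1+\beta^2)\,(\alpha+\beta)\ \bu^T\!A\bu.
\end{align*}
Thus $J = (1+t^2)/(1-t^2)$ with $t = \|\Phi(\bu)\| \, / \, \|(A+\beta I)\,\bu\| < 1$.
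Part (ii) follows from $\log J \ge 2t^2$ and $t \ge q(\bu)/(\lambda_m+\beta)$.

For (iii), let $\bu$ have support $S$ and $\beta(\bu) \in \Gamma$.
Then $\bv = \Phi(\bu)$ has support $S$, and \eqref{gal} reads
\[
\sum_{i \in S} \frac{\lambda_i+\beta}{1-\beta\lambda_i} \ v_i^2 = 0.
\]
The $i$th fraction has derivative $(1+\lambda_i^2)/(1-\beta\lambda_i)^2 > 0$ on $\Gamma$.
So $\bv$ determines $\beta \in \Gamma$, and hence $\bu$; that is, $\Phi$ is injective on the domain of integration.
Apply (i) to the principal submatrix indexed by $S$.
Since $\prod_{i\in S}(1-\beta\lambda_i) = \prod_{i \in S} v_i/u_i$, the absolute Jacobian of $\Phi$ with respect to $\mu_S$ is $J$, and (iii) is a change of variables.

Finally, \eqref{gal} says that $\bg_{k+1}^TA\bg_k = -\beta_k \, \bg_{k+1}^T\bg_k$. Therefore
\[
\|\bg_{k+1}\|^2 = (1+\beta_k^2)\ \bg_{k+1}^T\bg_k, \qquad
\bg_{k+2}^T\bg_k = (1+\beta_k\beta_{k+1})\ \bg_{k+1}^T\bg_k.
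\]
As $\beta_{k+1} \ge \beta_k/\kappa$, the Cauchy--Schwarz inequality gives $\|\bg_{k+2}\|\,\|\bg_k\| \ge \|\bg_{k+1}\|^2/\kappa$, which is (iv).
\end{proof}

The computation in (i) explains what sets HSD apart.
For SD and MG, it yields $1$ in place of $J$ (for SD, cf.~\cite[Lemma~5.1]{Gu26}), and for the Dai--Yang stepsize it yields $\cos(A\bu,\bu) \le 1$.
Of these four rules, only the homogeneous one expands volume.

We note two consequences.
First, the set where $\beta(\bu) = \lambda_i^{-1}$ is null, as $F(\lambda_i^{-1},\cdot)$ is a nonzero quadratic form.
Together with (iii), this shows that preimages of null sets under $\Phi$ are null.
So \emph{for almost every $\bg_0$, no coordinate of any $\bg_k$ vanishes}.
Second, (ii) and two applications of the inequality of arithmetic and geometric means give
\begin{equation} \label{meanJ}
\frac1N \sum_{k<N} \log J(\bg_k) \ge \frac{2\,(\|\bg_N\|/\|\bg_0\|)^{2/N}}{(\lambda_m+\overline\beta_N)^2},
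\qquad \overline\beta_N = \frac1N \sum_{k<N} \beta_k.
\end{equation}
Slow convergence therefore implies exponential growth of volume.

\subsection{The case of two eigenvalues} \label{sec:two}
For $m=2$, SD and MG repeat their stepsizes with period two from the start.
The behavior of HSD is governed by the chordal distance
\[
\chi = \frac{\lambda_2-\lambda_1}{\sqrt{1+\lambda_1^2}\ \sqrt{1+\lambda_2^2}} \in (0,1).
\]
We write $\asymp$ for equality up to a factor bounded between two positive constants.

\begin{theorem} \label{thm:two}
Let $m=2$, and let both coordinates of $\bg_0$ be nonzero.
\begin{itemize}
\item[(i)] If $g_{0,2}^2/g_{0,1}^2 = (\lambda_1+\beta_*)/(\lambda_2+\beta_*)$, then $\beta_k = \beta_*$ and $q_k = \rho$ for all $k$.
\item[(ii)] Otherwise, the stepsizes tend alternately to $\lambda_1^{-1}$ and $\lambda_2^{-1}$, and the convergence is Q-superlinear. With constants depending on $A$ and $\bg_0$,
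\[
q_k \asymp (1-\chi^2)^{k/2}, \qquad \|\bg_k\| = (1-\chi^2)^{k^2/4+\calo(k)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For $\beta \in (\lambda_2^{-1},\lambda_1^{-1})$, put
\[
s = \frac{1-\beta\lambda_1}{\beta\lambda_2-1}, \qquad w = \frac{\lambda_1+\beta}{\lambda_2+\beta}, \qquad w_* = w(\beta_*).
\]
Then $s(\beta_*) = 1$, and $w$ is strictly increasing in $\beta$.
Condition \eqref{gal} states that $u_2^2/u_1^2 = sw$.
We use the coordinate $z = \log\big(u_2^2/(w_*u_1^2)\big) = \log(sw/w_*)$.
As a function of $\beta$ it is continuous, and it is injective because \eqref{gal} has only one positive solution.
In view of its limits at the endpoints, it is a decreasing bijection onto $\R$, which vanishes at $\beta_*$.

One step divides $u_2^2/u_1^2$ by $s^2$, and so maps $z$ to
\[
\phi(z) = -z + 2\log(w/w_*).
\]
In particular $\phi(0) = 0$. This gives (i), since $1-\beta_*\lambda_1 = \beta_*\lambda_2-1 = \rho$.
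For $z \ne 0$, the two terms of $\phi(z)$ have the same sign. Hence $z\,\phi(z) < 0$ and
\begin{equation} \label{drift}
|\phi(z)| = |z| + \Delta(z), \qquad \Delta(z) = 2\,|\log(w/w_*)|.
\end{equation}
The function $\Delta$ is bounded, positive for $z \ne 0$, and increasing in $|z|$ on each half-line.
So in case (ii), the $z_k$ alternate in sign and $|z_k|$ grows at least linearly.

We have $s \asymp e^z$ and
\begin{equation} \label{mult}
1-\beta\lambda_1 = \beta\,(\lambda_2-\lambda_1)\,\frac{s}{1+s}, \qquad
\beta\lambda_2-1 = \beta\,(\lambda_2-\lambda_1)\,\frac{1}{1+s}.
\end{equation}
Therefore $\beta$ is within $\calo(e^{-|z|})$ of $\lambda_2^{-1}$ as $z \to +\infty$, and of $\lambda_1^{-1}$ as $z\to-\infty$.
It follows that $\Delta(z) = \Delta_\pm + \calo(e^{-|z|})$ for $z \to \pm\infty$, where
\[
\Delta_+ + \Delta_- = 2\log\frac{w(\lambda_1^{-1})}{w(\lambda_2^{-1})}
= 2\log\frac{(1+\lambda_1^2)(1+\lambda_2^2)}{(1+\lambda_1\lambda_2)^2} = -2\log(1-\chi^2).
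\]
The error terms are summable along the iteration, so $|z_k| = -k\log(1-\chi^2) + \calo(1)$.
By \eqref{mult},
\begin{equation} \label{qz}
q^2 = \beta^2\,(\lambda_2-\lambda_1)^2 \, \frac{s\,(s+w)}{(1+s)^2\,(1+sw)} \asymp e^{-|z|}.
\end{equation}
This gives the estimate for $q_k$, and taking products gives the one for $\|\bg_k\|$.
\end{proof}

\begin{example}
\rm The homogeneous quotient depends on the scaling of $A$, and so does the rate.
For $A = \text{diag}(\kappa^{-1/2},\,\kappa^{1/2})$ we have $\sqrt{1-\chi^2} = 2\sqrt\kappa/(\kappa+1)$.
If $\kappa = 10^4$, the reduction factors $q_k$ of HSD decay roughly like $0.02^k$, while $\rho \approx 0.9998$.
With this scaling, the asymptotic rate improves as $\kappa$ grows.
\end{example}

\section{A volume estimate} \label{sec:vol}
For $m \ge 3$, a vector can have $m-1$ preimages under $\Phi$, one for each gap, and this may outweigh the expansion.
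Prescribing the stepsizes approximately selects one gap per step, except when the prescribed value is close to a node.
But a step close to a node nearly annihilates a coordinate.
After relatively few such steps, the coordinate can be discarded, together with its node.
The proof of the next proposition makes this precise.

\begin{proposition} \label{prop:vol}
Let $0 < r \le 1$, $\eta > 0$, and $E_N = \{ \bg_0 : \|\bg_0\| \le 1, \ \|\bg_N\| \ge r^N \}$.
There are $T>0$ and $N_0$ such that, for all $N \ge N_0$ and all real $\gamma_0,\dots,\gamma_{N-1}$,
\begin{equation} \label{vol}
\int_{E_N} \ \prod_{k<N} J(\bg_k) \, e^{-T\,|\beta_k-\gamma_k|} \ d\bg_0 \le e^{\eta N}.
\end{equation}
If we only admit numbers $\gamma_k$ at distance at least $d > 0$ from all $\lambda_i^{-1}$, then any $T>0$ with $m\,e^{-Td} \le \eta/2$ may be taken, regardless of $r$.
\end{proposition}

\begin{proof}
Throughout, $N$ is large, and the constants in $\calo$-terms do not depend on $N$, $k$, $\bg_0$, or the $\gamma_k$.

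\emph{Step 1: discarding small coordinates.}
Let $\Lambda \ge 2$ be a Lipschitz constant of $\Phi$, and let $M = 1+\log(\Lambda\kappa/r)$.
Let $\Pi$ replace every coordinate of modulus less than $e^{-MN}$ by zero, and define
\[
\bu_0 = \Pi(\bg_0), \qquad \bu_{k+1} = \Pi(\Phi(\bu_k)).
\]
For $\bg_0 \in E_N$ and $k \le N$ we have $\|\bg_k\| \ge (r/\kappa)^N$, so that
\[
\|\bu_k-\bg_k\| \le \sqrt m \, e^{-MN} (1+\Lambda+\cdots+\Lambda^k) \le 2\sqrt m \, e^{-N}\,\|\bg_k\|.
\]
The values of $\beta$ and of $\log J$ at $\bu_k$ and $\bg_k$ thus differ by $\calo(e^{-N})$.
For any fixed $T$, we may therefore replace $\bg_k$ by $\bu_k$, and $\beta_k$ by $\beta(\bu_k)$, in the integrand of \eqref{vol}, at the cost of a factor $2$.
Since $\bu_N \ne \zero$, each $\bu_k$ with $k<N$ has at least two nonzero coordinates.

Let $X$ be the set of vectors whose nonzero coordinates have modulus in $[e^{-MN}, e^{MN}]$.
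Consider $\bu \in X$ with support $S(\bu)$ of size at least two.
We call $\bu$ \emph{regular} if $e^{-N^2} \le |\Phi(\bu)_i| \le e^{MN}$ for all $i \in S(\bu)$, and \emph{singular} if $|\Phi(\bu)_i| < e^{-N^2}$ for some $i \in S(\bu)$.
For $\bg_0 \in E_N$ and $k<N$, both $\bu_k$ and $\Phi(\bu_k)$ have norm at most $\kappa^N \le e^{MN}$.
So $\bu_k$ is either regular or singular.

\emph{Step 2: a one-step inequality.}
Let $\sigma$ be the measure $dt/|t|$ on $e^{-MN} \le |t| \le e^{MN}$, let $\delta_0$ be the unit mass at zero, and define on $X$ the product measures
\[
\nu_k = \big(\sigma + 2\,(k+1)\,N^2\,\delta_0\big)^{\otimes m}, \qquad 0 \le k \le N.
\]
Their total masses are $\calo(N^{3m})$.
The image under $\Pi$ of Lebesgue measure on the unit ball is at most $\nu_0$.

Suppose that for each index set $S$ we have a Borel weight $p_S \ge 0$ on $\R$ with
\begin{equation} \label{Z}
\sum_{\text{gaps } \Gamma \text{ of } S} \ \sup_{\Gamma} \, p_S \le Z.
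\end{equation}
We claim that, for all Borel $\varphi \ge 0$ and $k<N$,
\begin{equation} \label{transfer}
\int_{\bu \text{ regular}} J(\bu)\ p_{S(\bu)}(\beta(\bu))\ \varphi\big(\Pi(\Phi(\bu))\big) \, d\nu_k(\bu) \le Z \int \varphi \, d\nu_{k+1}.
\end{equation}
Indeed, on the vectors in $X$ with support $S$, the measure $\nu_k$ is a constant multiple of $\mu_S$, and the stepsize of a regular vector lies in a gap of its support.
We apply Proposition~\ref{prop:key}(iii) to each $S$ and each gap.
This bounds the left-hand side by $Z \int \varphi\circ\Pi \ d\nu_k'$, where $\nu_k'$ is defined like $\nu_k$, but with $\sigma$ extended down to $|t| = e^{-N^2}$.
The added part of $\sigma$ has mass at most $2N^2$ and is sent to zero by $\Pi$.
So the image of $\nu_k'$ under $\Pi$ is at most $\nu_{k+1}$, which proves \eqref{transfer}.

\emph{Step 3: singular vectors are rare.}
If $\bu$ is singular, then $|\beta(\bu)-\lambda_i^{-1}| \le \lambda_1^{-1} e^{MN-N^2}$ for some $i \in S(\bu)$.
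By \eqref{gal}, this implies $|F(\lambda_i^{-1},\bu)| \le e^{-N^2+\calo(N)}$.
Take $j \in S(\bu)$ with $j \ne i$.
The function $F(\lambda_i^{-1},\bu)$ is affine in $u_j^2$, with a constant nonzero slope.
When the other coordinates are fixed, $u_j^2$ is therefore confined to an interval of length $e^{-N^2+\calo(N)}$.
As $u_j^2 \ge e^{-2MN}$, the corresponding values of $u_j$ have $\sigma$-measure at most $e^{-N^2+\calo(N)}$.
By Fubini's theorem and a sum over $i$ and $j$, the singular vectors have $\nu_k$-measure at most $e^{-N^2+\calo(N)}$.

Now iterate \eqref{transfer} with $p_S = 1$ and $Z=m$, and use $J \ge 1$.
The set of $\bg_0 \in E_N$ for which $\bu_0,\dots,\bu_{k-1}$ are regular and $\bu_k$ is singular has measure at most $m^k\,e^{-N^2+\calo(N)}$.
Since $J$ is bounded, these sets for $k<N$ together contribute $o(1)$ to \eqref{vol}.
It remains to treat the set $E_N' \subset E_N$ on which $\bu_0,\dots,\bu_{N-1}$ are all regular.

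\emph{Step 4: choice of the weights.}
Choose $d>0$, and then $T>0$, such that
\begin{equation} \label{dT}
2d\lambda_m < 1, \qquad \frac{(M+\log\kappa)\ m\log m}{-\log(2d\lambda_m)} \le \frac\eta4, \qquad m\,e^{-Td} \le \frac\eta2.
\end{equation}
Let $\xi_S(\beta) = 1$ if $\beta$ is at distance less than $2d$ from a node of $S$, and $\xi_S(\beta) = 0$ otherwise.
In step $k$ we use the weights
\[
p_S(\beta) = e^{-T\,|\beta-\gamma_k|}\ m^{-\xi_S(\beta)}.
\]
Outside $U = (\gamma_k-d,\,\gamma_k+d)$ we have $p_S \le e^{-Td}$.
If $U$ contains no node of $S$, it meets at most one gap.
If it contains a node of $S$, then $p_S \le 1/m$ on $U$.
In both cases \eqref{Z} holds with $Z = 1+m\,e^{-Td} \le e^{\eta/2}$.
Iterating \eqref{transfer} gives
\begin{equation} \label{almost}
\int_{E_N'} m^{-K} \prod_{k<N} J(\bu_k)\,e^{-T\,|\beta(\bu_k)-\gamma_k|} \ d\bg_0 \le e^{\eta N/2}\ \calo(N^{3m}),
\end{equation}
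where $K = \sum_{k<N} \xi_{S(\bu_k)}(\beta(\bu_k))$.

To bound $K$, let $K_i$ be the number of steps $k<N$ with $i \in S(\bu_k)$ and $|\beta(\bu_k)-\lambda_i^{-1}| < 2d$.
Each of these multiplies the modulus of the $i$th coordinate by at most $2d\lambda_m$, and any other step multiplies it by at most $\kappa$.
If $K_i \ge 1$, the coordinate is still nonzero just before the last of these steps, so that
\[
e^{-MN} \le \kappa^N \, (2d\lambda_m)^{K_i-1}.
\]
With $K \le \sum_i K_i$ and \eqref{dT}, we get $m^K \le m^m\,e^{\eta N/4}$.
Together with \eqref{almost} and Steps~1 and~3, this proves \eqref{vol}.

For the last assertion, we use the given $d$ and $T$.
Then $U$ never contains a node, so we may take $\xi_S = 0$, and \eqref{almost} holds with $K=0$.
\end{proof}

Take $\gamma_k = \beta_*$ for all $k$.
By Markov's inequality, the integrand of \eqref{vol} exceeds $e^{2\eta N}$ on a subset of $E_N$ of measure at most $e^{-\eta N}$.
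By the Borel--Cantelli lemma, almost every $\bg_0$ in the unit ball therefore satisfies
\begin{equation} \label{ae}
\sum_{k<N} \big( \log J(\bg_k) - T\,|\beta_k-\beta_*| \big) \le 2\eta N
\quad \text{for all large $N$ with } \|\bg_N\| \ge r^N.
\end{equation}
The stepsizes and $R(\bg_0)$ do not change when $\bg_0$ is scaled, so it suffices to prove the almost-everywhere statements below in the unit ball.

\section{Irregularity of the stepsizes} \label{sec:entropy}
Let $c(\ell,\eps)$ be the smallest number of balls of radius $\eps$, in the maximum norm of $\R^\ell$, that cover all windows $(\beta_k,\dots,\beta_{k+\ell-1})$, $k \ge 0$.
The \emph{entropy} of the stepsize sequence is
\[
H(\bg_0) = \sup_{\eps>0} \ \limsup_{\ell\to\infty} \ \frac1\ell \, \log c(\ell,\eps).
\]
This is the topological entropy of the shift on the orbit closure of the sequence (cf.~\cite{Bow71}).
Positive entropy means that a single run contains exponentially many patterns of length $\ell$ that can be distinguished at a fixed resolution.

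We say that the stepsizes \emph{converge to a cycle} if $\beta_k-\gamma_k \to 0$ for some periodic sequence $(\gamma_k)$.
In that case $c(\ell,\eps)$ is bounded in $\ell$, and $H=0$.
This is what happens for SD, MG, and the Dai--Yang method.
Before turning to HSD, we show that the Q-superlinear convergence of Theorem~\ref{thm:two} is special to two eigenvalues.

\begin{lemma} \label{lem:noQ}
If $m \ge 3$ and no coordinate of any $\bg_k$ vanishes, then $q_k \not\to 0$.
\end{lemma}

\begin{proof}
Suppose that $q_k \to 0$.
The unit vectors $\bv_k = \bg_k/\|\bg_k\|$ satisfy
\begin{equation} \label{unit}
q_k\,v_{k+1,j} = (1-\beta_k\lambda_j)\,v_{k,j}.
\end{equation}
Let $i = i_k$ be the index of a node closest to $\beta_k$.
For $j \ne i$, the factor $|1-\beta_k\lambda_j|$ is bounded away from zero, so $v_{k,j} = \calo(q_k)$. Hence $v_{k,i}^2 \to 1$.
By \eqref{gal} and \eqref{unit},
\[
(1-\beta_k\lambda_i)\,(\lambda_i+\beta_k)\,v_{k,i}^2 = -q_k^2 \, \sum_{j \ne i} \frac{\lambda_j+\beta_k}{1-\beta_k\lambda_j} \ v_{k+1,j}^2.
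\]
Thus $1-\beta_k\lambda_i = \calo(q_k^2)$, and $v_{k+1,i} = \calo(q_k)$.
It follows that $i_{k+1} \ne i_k$ for large $k$.
The term $j = i_{k+1}$ of the sum is then bounded away from zero, while the other terms tend to zero.
We conclude that $|1-\beta_k\lambda_i| \asymp q_k^2$.
Multiplying the $m$ equations \eqref{unit} yields
\[
\prod_j |v_{k+1,j}| \asymp q_k^{2-m} \, \prod_j |v_{k,j}|.
\]
These products are nonzero and $m \ge 3$, so they tend to infinity. This is impossible for unit vectors.
\end{proof}

\begin{theorem} \label{thm:entropy}
For almost every $\bg_0$, HSD has the following properties.
\begin{itemize}
\item[(i)] The entropy and the convergence factor satisfy
\[
H(\bg_0) \ge \frac{2\,R(\bg_0)^2}{(\lambda_m+\lambda_1^{-1})^2}.
\]
In particular, the entropy is positive unless the convergence is R-superlinear.
\item[(ii)] If $m \ge 3$, the stepsizes do not converge to a cycle of any length.
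\end{itemize}
\end{theorem}

\begin{proof}
Put $L = \lambda_m+\lambda_1^{-1}$.
Fix rational $r \in (0,1]$ and $\eta>0$, take $T$ from Proposition~\ref{prop:vol}, and let $\eps = \eta/T$ and $h = 2r^2/L^2-2\eta$.
By \eqref{meanJ}, $\prod_{k<N} J(\bg_k) \ge e^{2r^2N/L^2}$ on $E_N$.
So \eqref{vol} shows, for $N \ge N_0$ and any $\gamma_0,\dots,\gamma_{N-1}$, that the set
\[
\{ \bg_0 \in E_N : \ |\beta_k-\gamma_k| \le \eps \text{ for all } k<N \}
\]
has measure at most $e^{-hN}$.

Next, fix $\ell$ and a finite set $W \subset \mathbb Q^\ell$ with $|W| < e^{h\ell}$.
Let $Y$ be the set of $\bg_0$ for which every window of length $\ell$ is within $\eps$ of $W$.
Letting $(\gamma_k)$ run through the concatenations of elements of $W$, we see that $Y \cap E_N$ has measure at most $|W|^{\lceil N/\ell\rceil}\,e^{-hN}$.
This is summable, so the vectors that belong to $Y \cap E_N$ for infinitely many $N$ form a null set.
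There are only countably many choices of $(r,\eta,\ell,W)$.

Now let $\|\bg_0\| \le 1$ and $H(\bg_0) < 2R(\bg_0)^2/L^2$. Note that $R(\bg_0) \le 1$, since $f$ decreases.
Choose rational $0 < r < R(\bg_0)$ and $\eta > 0$ such that $H(\bg_0) < h$.
Then $c(\ell,\eps/2) < e^{h\ell}$ for some $\ell$.
Moving the centers of the covering balls to nearby rational points gives a set $W$ as above with $\bg_0 \in Y$.
Moreover, $\bg_0 \in E_N$ for infinitely many $N$.
So $\bg_0$ lies in one of the null sets, which proves (i).

For (ii), let $\bg_0$ satisfy (i), with no coordinate of any $\bg_k$ equal to zero.
Suppose that $\beta_k-\gamma_k \to 0$, where $(\gamma_k)$ has period $\ell$.
Then $H(\bg_0) = 0$, and hence $R(\bg_0) = 0$.
With $P(\lambda) = \prod_{j<\ell}(1-\gamma_j\lambda)$, we have $g_{k+\ell,i}/g_{k,i} \to P(\lambda_i)$, so that $R(\bg_0) \ge |P(\lambda_i)|^{1/\ell}$.
Thus $P$ vanishes on the spectrum, and $\|\bg_{k+\ell}\|/\|\bg_k\| \to 0$.
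By Proposition~\ref{prop:key}(iv), this ratio is at least $q_k^\ell\,\kappa^{-\ell(\ell-1)/2}$.
So $q_k \to 0$, contrary to Lemma~\ref{lem:noQ}.
\end{proof}

The stepsize is a continuous function of the gradient direction.
Hence, for $m \ge 3$, the directions almost never converge to a cycle either.

\section{Convergence analysis} \label{sec:rate}
We now show that this irregularity improves the rate of convergence.
A run whose factor is close to $\rho$ needs stepsizes that are close to $\beta_*$ on average, and \eqref{ae} excludes this for almost every $\bg_0$.

\subsection{Comparison with the Kantorovich bound}
Let $\omega(t) = t-\log(1+t)$, which is convex, increasing, and positive for $t>0$. We define the penalty
\[
\psi(\beta) = \frac{\omega(\lambda_m\,|\beta-\beta_*|)}{\kappa+1}.
\]
Without $\psi$, the next result is the analogue for HSD of the sharp rate that Yang and Yuan \cite{YY26a} obtain for the Barzilai--Borwein method.
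Compactness arguments for homogeneous maps have also been used in that setting \cite{YY26b}.
What we need in addition is the penalty term.

\begin{proposition} \label{prop:penalty}
For every $\eta>0$ there is a constant $C$ such that, whenever $\bg_N \ne \zero$,
\[
\|\bg_N\| \le C\,\rho^N \exp\Big( \eta N - \sum_{k<N} \psi(\beta_k) \Big)\, \|\bg_0\|.
\]
\end{proposition}

\begin{proof}
Put $a = 1/(\kappa+1)$.
For $\beta \in (\lambda_m^{-1},\lambda_1^{-1})$ and $t = \lambda_m(\beta-\beta_*)/\rho$, we have $\beta\lambda_m-1 = \rho\,(1+t)$ and $1-\beta\lambda_1 = \rho\,(1-t/\kappa)$.
Since $(1-a)\log(1-t/\kappa) \le -at$, and $\omega(t) \ge \omega(|t|)$ for $t>-1$, it follows that
\begin{equation} \label{endpoints}
(1-\beta\lambda_1)^{1-a}\,(\beta\lambda_m-1)^{a} \le \rho\,e^{-a\,\omega(t)} \le \rho\,e^{-\psi(\beta)}.
\end{equation}
At the two endpoints the left-hand side is zero, so the outer inequality holds there too.

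The map $\Psi(\bu) = \rho^{-1}e^{\psi(\beta(\bu))}\,\Phi(\bu)$, with $\Psi(\zero) = \zero$, is continuous and positively homogeneous.
We have to show that for each $\eta>0$ there is a $C$ with $\|\Psi^N(\bu)\| \le C\,e^{\eta N}\|\bu\|$ for all $N$.
We prove this on the invariant subspaces $V_{ij}$ of vectors supported in $\{i,\dots,j\}$, by induction on $j-i$.
On $V_{ii}$ we have $\Psi = \zero$.

Let $i<j$ and $G(\bu) = |u_i|^{1-a}\,|u_j|^a$.
For nonzero $\bu \in V_{ij}$, the stepsize satisfies $0 \le 1-\beta\lambda_i \le 1-\beta\lambda_1$ and $0 \le \beta\lambda_j-1 \le \beta\lambda_m-1$.
So \eqref{endpoints} gives
\[
G(\Psi(\bu)) \le G(\bu) \le \|\bu\|.
\]
The zero set of $G$ in $V_{ij}$ is $V_{i+1,j} \cup V_{i,j-1}$.
By the induction hypothesis for $\eta/2$, there is an $\ell \ge 1$ such that $\|\Psi^\ell(\bu)\| < e^{\eta\ell}$ for all unit vectors in this set.
Hence $G$ is bounded away from zero on the compact set of unit vectors in $V_{ij}$ with $\|\Psi^\ell(\bu)\| \ge e^{\eta\ell}$.
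For some $C' \ge 1$, we therefore have
\[
\|\Psi^\ell(\bu)\| \le \max\big(e^{\eta\ell}\,\|\bu\|, \ C'\,G(\bu)\big), \qquad \bu \in V_{ij}.
\]
As $G$ does not increase along the iteration, this implies $\|\Psi^{k\ell}(\bu)\| \le C'e^{\eta k\ell}\,\|\bu\|$ for all $k$.
The remaining fewer than $\ell$ steps only change the constant.
\end{proof}

\begin{theorem} \label{thm:rate}
For every $A$, the convergence factor of HSD has the following properties.
\begin{itemize}
\item[(i)] $\max_{\bg_0} R(\bg_0) = \rho$.
\item[(ii)] There is an $\eps>0$, depending only on the spectrum, such that
\[
\Rae \le \rho \, \exp\Big( -\frac{\omega(\lambda_m\,\eps)}{\kappa+1} \Big) < \rho.
\]
\item[(iii)] If $d = \min_i |\beta_*-\lambda_i^{-1}|$ is positive, then (ii) holds with
\[
\eps = \frac{\eta\,d}{\log(2m/\eta)}, \qquad \eta = \frac{\rho^2}{8\,(\lambda_m+2\beta_*)^2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
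Proposition~\ref{prop:penalty} gives $R(\bg_0) \le \rho$.
Equality holds for the vector of Theorem~\ref{thm:two}(i), formed with $\lambda_1$ and $\lambda_m$. This proves (i).

Let $r = \rho/2$, define $\eta$ as in (iii), take $T$ from Proposition~\ref{prop:vol}, and let $\eps = \min(\beta_*,\,\eta/T)$.
Consider a $\bg_0$ in the unit ball that satisfies \eqref{ae}, and a large $N$ with $\|\bg_N\| \ge r^N$.
Suppose that $\sum_{k<N}|\beta_k-\beta_*| \le \eps N$.
Then $\overline\beta_N \le 2\beta_*$, and \eqref{meanJ} gives $\sum_{k<N}\log J(\bg_k) \ge 4\eta N$.
But by \eqref{ae} this sum is at most $3\eta N$, a contradiction.
So $\sum_{k<N}|\beta_k-\beta_*| > \eps N$, and Jensen's inequality gives
\[
\frac1N \sum_{k<N} \psi(\beta_k) \ge \frac{\omega(\lambda_m\,\eps)}{\kappa+1} =: \psi_0.
\]
Proposition~\ref{prop:penalty}, in which the parameter can be taken arbitrarily small, now yields $R(\bg_0) \le \max(\rho/2,\ \rho\,e^{-\psi_0})$.
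Since $\lambda_m\eps \le 2$, we have $\psi_0 \le \omega(2)/2 < \log 2$, and (ii) follows.

For (iii), note that $\eta \le 1/64$, because $\lambda_m\beta_* \ge 1$.
By the last assertion of Proposition~\ref{prop:vol}, we may take $T = d^{-1}\log(2m/\eta)$.
Then $\eta/T < d < \beta_*$, so that $\eps = \eta/T$.
\end{proof}

The margin in (iii) is small, but it does not disappear for ill-conditioned problems.
Let $\lambda_1 \to 0$, with the other eigenvalues fixed and different from $\lambda_m/2$.
Then $\eta$, $d$, and $\eps$ have positive limits, so that $\Rae \le 1-(2+c)/\kappa$ for some $c>0$ and all large $\kappa$.
In comparison, $\rho = 1-2/\kappa+\calo(\kappa^{-2})$.

\subsection{Two clusters of eigenvalues}
The gain over SD and MG can be arbitrarily large in any dimension.
The next theorem shows that the fast convergence of Theorem~\ref{thm:two} persists, in a quantitative form, when the two eigenvalues split.

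\begin{theorem} \label{thm:cluster}
Fix $m$, $\lambda_1$, and $\lambda_m$. There are constants $C,c>0$ with the following property.
If the spectrum of $A$ lies in $[\lambda_1,\,\lambda_1+\delta] \cup [\lambda_m-\delta,\,\lambda_m]$ for some $\delta>0$, then HSD satisfies $\Rae \le C\,\delta^{\,c}$.
\end{theorem}

\begin{proof}
All constants below depend only on $m$, $\lambda_1$, and $\lambda_m$.
As $\Rae \le 1$, we may assume that $\delta$ is small.
Let $A_0$ be obtained from $A$ by moving the lower cluster to $\lambda_1$ and the upper cluster to $\lambda_m$.
We use the notation $z$, $\phi$, $\Delta$ of Section~\ref{sec:two} for $A_0$, where $u_1$ and $u_2$ now stand for the norms of the parts of $\bu$ in the two clusters.
Let $z_k$ be the value of $z$ at the gradient $\bg_k$ generated with $A$; it is finite for all $k$ and almost every $\bg_0$.

Replacing $A_0$ by $A$ changes $\theta$ and $\wt\theta$ by $\calo(\delta)$, uniformly in $\bu$.
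The same is then true for $\beta$, $J$, $q$, and the multipliers $1-\beta\lambda_i$.
By \eqref{mult}, the multipliers for $A_0$ have modulus at least a constant times $e^{-|z|}$.
With $D = \frac14\log(1/\delta)$, and using \eqref{qz}, we obtain
\begin{align}
z_{k+1} &= \phi(z_k) + \calo(\delta^{1/2}) && \text{if } |z_k| \le 2D, \label{pert} \\
q_k &\le C_0\,\delta^{1/8} \le 1 && \text{if } |z_k| > D. \label{outer}
\end{align}

Let $J_* > 1$ be the value of $J$ for $A_0$ at $z=0$, and let $\eta = \frac15\log J_*$.
For small $\delta$, all nodes are at a distance at least some constant $d>0$ from $\beta_*$.
We fix $T>0$ with $m\,e^{-Td} \le \eta/2$.
By Proposition~\ref{prop:vol}, \eqref{ae} holds with $r = \delta$ and this $T$, which is independent of $\delta$.
By continuity, there is a constant $\zeta>0$ such that, for small $\delta$,
\[
\log J(\bg_k) - T\,|\beta_k-\beta_*| \ge 4\eta \qquad \text{if } |z_k| < \zeta.
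\]
At every step, the left-hand side is at least $-T/\lambda_1$.

Call step $k$ \emph{inner} if $|z_k| < \zeta$, \emph{middle} if $\zeta \le |z_k| \le D$, and \emph{outer} if $|z_k| > D$.
Let $N_{\rm mid}$ and $N_{\rm out}$ count the middle and outer steps with $k<N$.
For almost every $\bg_0$ in the unit ball and all large $N$ with $\|\bg_N\| \ge \delta^N$, inequality \eqref{ae} gives
\begin{equation} \label{notinner}
N_{\rm mid} + N_{\rm out} \ge \frac{2\eta}{4\eta+T/\lambda_1} \ N.
\end{equation}
By \eqref{drift} and \eqref{pert}, there are constants $c_1, C_1>0$ such that
\[
c_1 \le |z_{k+1}|-|z_k| \le C_1 \qquad \text{if } \zeta \le |z_k| \le 2D.
\]
A maximal run of middle steps therefore has length at most $D/c_1+1$, and it is immediately followed by at least $D/C_1$ outer steps.
Treating the last run separately, we get $N_{\rm mid} \le C_2\,N_{\rm out} + \calo(D)$.
With \eqref{notinner}, this gives $N_{\rm out} \ge c_2N$ for a constant $c_2>0$, once $N$ is large.
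Since $q_k \le \kappa$ for all $k$, we conclude from \eqref{outer} that
\[
R(\bg_0) \le \max\big(\delta, \ \kappa\,(C_0\,\delta^{1/8})^{c_2}\big). \qedhere
\]
\end{proof}

For the same matrices, SD, MG, and the Dai--Yang method have $\Rae = \rho$, however small $\delta$ is.

\section{Conclusions} \label{sec:con}
The homogeneous Rayleigh quotient lies between the standard and the harmonic quotient, but its gradient method does not inherit their asymptotic behavior.
The reason is that an HSD step expands logarithmic volume by the factor $(\wt\theta+\theta^{-1})/(\alpha+\alpha^{-1})$.
For two eigenvalues, the convergence is almost always superlinear, at a rate given by their chordal distance.
For three or more, the stepsizes almost never converge to a cycle.
Outside a null set, the worst-case convergence factor is strictly smaller than that of SD and MG for every spectrum, and it tends to zero for two narrow clusters.

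Two questions remain open.
We have not shown that $R(\bg_0)>0$ for almost every $\bg_0$ when $m \ge 3$, since Lemma~\ref{lem:noQ} only excludes Q-superlinear convergence.
By Theorem~\ref{thm:entropy}, a positive answer would give positive entropy almost everywhere.
In addition, we do not expect the constants in Theorems~\ref{thm:rate} and~\ref{thm:cluster} to be sharp, and we do not know how $\Rae$ depends on the scaling of $A$ when $m \ge 3$.

\begin{thebibliography}{99}

\bibitem{Aka59}
H.~Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math. 11 (1959) 1--16.

\bibitem{BB88}
J.~Barzilai, J.~M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988) 141--148.

\bibitem{Bow71}
R.~Bowen, Entropy for group endomorphisms and homogeneous spaces, Trans. Amer. Math. Soc. 153 (1971) 401--414.

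\bibitem{DY06}
Y.-H. Dai, X.~Q. Yang, A new gradient method with an optimal stepsize property, Comput. Optim. Appl. 33 (2006) 73--88.

\bibitem{DY03}
Y.-H. Dai, Y.-X. Yuan, Alternate minimization gradient method, IMA J. Numer. Anal. 23 (2003) 377--393.

\bibitem{DA12}
K.~van den Doel, U.~Ascher, The chaotic nature of faster gradient descent methods, J. Sci. Comput. 51 (2012) 560--581.

\bibitem{FH22}
G.~Ferrandi, M.~E. Hochstenbach, A homogeneous Rayleigh quotient with applications in gradient methods, arXiv:2206.13457 (2022).

\bibitem{Gu26}
R.~Gu, Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions, arXiv:2609.25800 (2026).

\bibitem{HDLZ22}
Y.~Huang, Y.-H. Dai, X.-W. Liu, H.~Zhang, On the asymptotic convergence and acceleration of gradient methods, J. Sci. Comput. 90 (2022) 7.

\bibitem{LX21}
S.~Li, Y.~Xia, A new Barzilai--Borwein steplength from the viewpoint of total least squares, arXiv:2107.06687 (2021).

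\bibitem{LZX22}
S.~Li, T.~Zhang, Y.~Xia, A family of Barzilai--Borwein steplengths from the viewpoint of scaled total least squares, arXiv:2212.05658 (2022).

\bibitem{PWZ06}
L.~Pronzato, H.~P. Wynn, A.~A. Zhigljavsky, Asymptotic behaviour of a family of gradient algorithms in $\R^d$ and Hilbert spaces, Math. Program. 107 (2006) 409--438.

\bibitem{RS02}
M.~Raydan, B.~F. Svaiter, Relaxed steepest descent and Cauchy--Barzilai--Borwein method, Comput. Optim. Appl. 21 (2002) 155--167.

\bibitem{YY26a}
S.~Yang, Y.-X. Yuan, The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\R^d$ and Hilbert spaces, arXiv:2608.07839 (2026).

\bibitem{YY26b}
S.~Yang, Y.-X. Yuan, $R$-linear convergence of Barzilai--Borwein methods on strictly convex quadratics via closed-cone homogeneous dynamics, arXiv:2609.12100 (2026).

\bibitem{Yom87}
Y.~Yomdin, Volume growth and entropy, Israel J. Math. 57 (1987) 285--300.

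\end{thebibliography}

\end{document}
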